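# Flattened Tallies: Near-Optimal All-Equilibrium B-Privacy in Weighted Voting

Claude

*Autonomous unpublished manuscript*

**Abstract—** B-privacy, introduced by Breckenridge et al., is the budget needed to buy a weighted yes/no vote with bribes conditioned on the published result. Announcing only the winner maximizes it. In order to publish a tally as well, they add noise.

We study how much of the winner-only price a tally can retain when offers are public and the adversary must win in every equilibrium. Consider $n$ voters with unit-variance Gaussian utilities whose means lie in $[-1,1]$, and who make mistakes at a rate between $n^{-C}$ and $n^{-3}$.

Noise can lose almost the entire price. If the largest voter holds a fixed share of the weight, at most one half, then any fixed distribution of additive noise gives B-privacy $O(\log^{3/2} n)$. This holds even when the winner-only price is $\Omega(n)$.

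A different tally keeps almost all of it. For every weight vector and every fixed $\varepsilon>0$, we construct a deterministic *flattened tally* that is always within an $\varepsilon$ fraction of the total weight. Its B-privacy matches the winner-only optimum up to an additive $(\log n)^{O(1/\varepsilon)}$ and a shift of $1/n$ in the adversary's success probability. The proof rests on a Sard-type theorem for weighted majority with bounds polynomial in $n$.

## 1 Introduction

In weighted voting, a published tally lets an adversary reward voters even though their ballots are secret. Breckenridge et al. [1] measure this risk by *B-privacy*, the least budget with which an adversary obtains its preferred outcome in a Bayesian bribery game. They propose releasing the true winner together with a Laplace-noised tally. They bound the influence of one ballot on that voter's payment, and they estimate B-privacy numerically using heuristic offers. They leave analytic equilibrium bounds, and the choice of noise distribution, as open problems.

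An analysis over all offers and all equilibria gives a different picture of noise.

**Example 1 (One whale).** A million voters take part. One of them holds 20% of the weight, and the rest share 80% equally. As in [1], each voter's utility for a no outcome is $\mathcal N(1,1)$, so about 84% oppose the proposal. Voters make mistakes at rate $10^{-14}$. The adversary wants yes to win with probability 0.9 in every equilibrium.

| Published with the winner | Error in the tally | Budget needed |
|---|---|---|
| Nothing | — | at least 499,999 |
| Laplace-noised tally of [1] | at most 10%, with probability 0.95 | less than 600 |
| Flattened tally (this paper) | always at most 5.6% | at least 499,990 |

The example raises two questions:

- **Q1. When does noising fail to protect against bribery?**
- **Q2. Can an accurate tally be nearly as expensive to attack as the winner alone, whatever the weights?**

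**Which equilibrium?** The game of [1] can have many equilibria. If no single voter can overturn a unanimous vote, then unanimous yes is an equilibrium with no bribes at all. Under winner-only disclosure, unanimous no is an equilibrium whatever the bribes. We remove these degeneracies with two standard conventions: voters *tremble* at a small rate $\kappa$, and the adversary must succeed in *every* equilibrium. Our attack needs neither convention. Our defense uses both, and we show that monotone accurate tallies cannot do without either.

**The lever attack.** A small voter refuses a small bribe only if her ballot might decide the outcome. The adversary therefore pays one whale for the reported margin of victory, *whichever side wins*. The whale then votes so as to keep the race from being close. The small voters are almost never pivotal, and even a faint signal in the tally is enough to buy them.

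**Enforcing B-privacy via flattening.** Noise reduces the effect of a ballot on the output, but never removes it. Our tally removes it entirely on a few short intervals. One of these lies where the light voters, helped by all the heavy ones, would just carry the proposal. There a bribe to a light voter works essentially as it would if only the winner were published. We prove that an adversary who wins in every equilibrium must pay for crossing this interval.

**Limitations:** We treat binary proposals and public offers, and we count the committed budget, all as in [1]. The defense prevents the adversary from *forcing* an outcome. It does not exclude other equilibria that favor the adversary, and it does not hide whales' ballots. Its worst-case additive loss is meaningful only for very large $n$, although the loss can be tiny for specific weights, as in Example 1.

### Contributions

Section 2 discusses earlier work and Section 3 sets up the model. The rates below assume Gaussian utilities and $n^{-C}\le\kappa\le n^{-3}$ unless stated otherwise. The two main theorems allow any utility distributions of bounded density.

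- **An attack on noised tallies:** If the largest voter holds a fixed share, at most one half, then every fixed additive noise, and every bounded unbiased estimate of the tally, gives polylogarithmic B-privacy (Section 4).
- **A near-optimal transparent tally:** For every weight vector, a deterministic $\varepsilon$-accurate tally attains the winner-only optimum up to an additive $(\log n)^{O(1/\varepsilon)}$ and a shift of $1/n$ in success probability. The bound covers all offers, and the tally does not depend on the individual utility distributions (Section 5).
- **Limits of monotone tallies:** In the electorate of Example 1, with $n$ large, every sufficiently accurate monotone tally loses its linear price if one favorable equilibrium satisfies the adversary, or if $0<\kappa\le e^{-n}$ (Section 6).

Longer proofs are in Appendix A.

## 2 Related Work

**Weighted voting privacy.** The bribery game, bribe margins, B-privacy and the corrected noised tally are due to [1], the closest earlier work. So is the observation that under winner-only disclosure the best bribe margin equals pivotality. We know of no earlier lower bound on B-privacy for an accurate tally that covers all weights and all offers.

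**Restricting published results.** Tally-hiding protocols such as Ordinos [7] can release the winner alone. Kuriwaki, Lewis and Morse [6] compare redaction and noise as ways to keep individual votes from being revealed. Kite [10] mentions tallies of limited precision. Coarsening a tally is thus a familiar idea. Our contribution is to identify where to coarsen and to prove an equilibrium guarantee.

**Economic models of vote buying.** Dal Bó [3] showed that an outsider who can reward pivotal votes differently captures a committee at no cost. He also studied secret ballots and offers contingent on vote shares. The $P+\epsilon$ attack [2] is a related construction for blockchains. The idea that non-pivotal voters are cheap comes from this literature. Our attack creates non-pivotality through one large voter and a noisy aggregate. Smith, Bueno de Mesquita and LaGatta [13] distinguish being pivotal for a reward from being pivotal for the outcome. Requiring success in all equilibria follows Segal [11] and, for vote buying, Louis-Sidois and Musolff [8]. Trembles are due to Selten [12].

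**Mathematical tools.** Quantitative Sard theorems go back to Yomdin [14]. The general bounds for polynomials deteriorate exponentially with the number of variables, which is too fast for our purpose. Our version uses a resampling argument in the style of the Efron–Stein inequality. We also split a weighted sum into a head and a sub-Gaussian tail, as in Montgomery-Smith [9].

## 3 Voting Framework

There are $n$ voters with weights $w_1\ge\dots\ge w_n>0$ summing to 1. Set $w_i=0$ for $i>n$, and let $\sigma_m^2=\sum_{i>m}w_i^2$. For $m\ge1$,

$$\sigma_m^2\le w_m(1-mw_m)\le \frac1{4m}.\tag{1}$$

Ballots are $c_i\in\{0,1\}$, where 1 means yes. The raw tally is $S=\sum_i w_ic_i$ and the margin is $M=S-\frac12$. Yes wins if $M>0$.

**Definition 1 (Tally algorithm).** A *tally algorithm* is a possibly randomized map from ballots to an output that determines the true winner. It may depend on the weights. It is *$\varepsilon$-accurate* if its output includes a number $\hat S$ that always satisfies $|\hat S-S|\le\varepsilon$.

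### 3.1 Bribery game

Voter $i$ gains $U_i$ if no wins. The $U_i$ are private and independent, with publicly known distribution functions $F_i$. We assume bounded densities and choose the monetary unit so that all densities are at most 1. *Gaussian utilities* means that each $U_i$ is normal with variance 1 and mean in $[-1,1]$. This includes the model used in the experiments of [1].

The adversary announces an *offer* $(\mathbf b,\mathbf f)$. On output $o$, voter $i$ is paid $b_i\ge0$ with probability $f_i(o)$. Randomized conditions are allowed, as in [1, Appendix A.1]. The *budget* is $|\mathbf b|=\sum_i b_i$.

A *profile* $x\in[0,1]^n$ lists the probabilities with which the voters independently vote yes. At profile $x$:

- $G(x)$ is the probability that yes wins.
- The *pivotality* $\Delta_i(x)$ is the probability that ballot $i$ decides the winner.
- The *bribe margin* $\alpha_i(x)$ is the probability that $i$ is paid if she votes yes, minus that probability if she votes no.

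Voting yes rather than no gains her $b_i\alpha_i-\Delta_iU_i$.

**Trembles.** Fix $\kappa\in[0,\frac12)$. Each voter independently votes yes with probability $\kappa$, votes no with probability $\kappa$, and otherwise votes optimally. Profiles therefore lie in $K=[\kappa,1-\kappa]^n$. Let
$$P_i(u)=\kappa+(1-2\kappa)F_i(u),$$
which is nondecreasing and 1-Lipschitz.

If $\Delta_i>0$, the set of best responses is $\mathrm{BR}_i(x)=\{P_i(b_i\alpha_i/\Delta_i)\}$. If $\Delta_i=0$, it is $\{1-\kappa\}$, $\{\kappa\}$ or $[\kappa,1-\kappa]$, according as $b_i\alpha_i$ is positive, negative or zero. Since $\alpha_i$ and $\Delta_i$ are polynomials in $x$, the correspondence $\mathrm{BR}=\prod_i\mathrm{BR}_i$ has a closed graph. Its values are nonempty and convex. An *equilibrium* is a profile $x\in\mathrm{BR}(x)$, and one exists by Kakutani's theorem.

For $\theta>0$, put $\tau(\theta)=\kappa+\max_i\Pr[|U_i|\ge\theta]$. Every $y_i\in\mathrm{BR}_i(x)$ satisfies

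$$b_i\alpha_i>0\ \text{ and }\ b_i\alpha_i\ge\theta\Delta_i\quad\Longrightarrow\quad y_i\ge1-\tau(\theta).\tag{2}$$

Symmetrically, $y_i\le\tau(\theta)$ if the same conditions hold for $-\alpha_i$. For Gaussian utilities, $\tau(1+t)\le\kappa+e^{-t^2/2}$ for $t\ge0$.

### 3.2 B-privacy and the winner-only benchmark

**Definition 2 (B-privacy).** $B_{\mathsf{tally}}(p)$ is the infimum of $|\mathbf b|$ over offers for which every equilibrium $x$ has $G(x)\ge p$.

**Proposition 3 (Winner-only is optimal).** If $\kappa>0$, every tally algorithm satisfies
$$B_{\mathsf{tally}}(p)\le B_{\mathsf{winner}}(p)=\inf\{|\mathbf b| : G(P_1(b_1),\dots,P_n(b_n))\ge p\}.$$

*Proof.* Under winner-only disclosure, $\alpha_i=s_i\Delta_i$ with $s_i=f_i(\mathsf{yes})-f_i(\mathsf{no})\le1$. Because $\kappa>0$, either voter $i$ never affects the winner or $\Delta_i>0$ throughout $K$. In the second case she plays $P_i(s_ib_i)$ in every equilibrium. As $G$ is nondecreasing, $s_i=1$ is optimal. The same offers are available under every tally algorithm. ∎

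**Running example.** In the electorate $\mathcal E_n$, voter 1 has weight $\frac15$, the other $n-1$ *small* voters have equal weights, and every $U_i$ is $\mathcal N(1,1)$.

Let $0<\kappa\le10^{-3}$. Then $P_i(b)\le0.16+0.4b$ for $b\ge0$. With a budget of at most $(n-1)/2$, the small voters' expected yes weight under winner-only disclosure is at most $0.288$. Yes can win only if their yes weight exceeds $0.3$. Hoeffding's inequality gives

$$B_{\mathsf{winner}}(p)\ge (n-1)/2\quad\text{in }\mathcal E_n,\text{ whenever }p>e^{-(n-1)/2500}.\tag{3}$$

## 4 An Attack on Noised Tallies

### 4.1 Attack setting

The attack applies whenever the expected output responds to every change in the margin.

**Definition 4 (Responsive tally).** A tally algorithm is *$\rho$-responsive*, for $\rho>0$, if some statistic $T(o)\in[-1,1]$ satisfies $\mathbb E[T\mid\mathbf c]=\psi(M)$, where $\psi:[-\frac12,\frac12]\to[-1,1]$ is odd and $\psi(z')-\psi(z)\ge\rho(z'-z)$ for $z\le z'$.

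Necessarily $\rho\le2$. There are two broad families of examples.

**Unbiased tallies.** If the output gives an unbiased estimate of $M$ bounded by $R\ge\frac12$ in absolute value, then $\rho=1/R$ works. This covers raw tallies, unbiased randomized rounding, and estimates from sampled ballots.

**Additive noise.** Suppose the output includes $S+Z$, where $Z$ is independent of the ballots and $\Pr[|Z|\le d]\ge q$. Let $Z'$ be an independent copy of $Z$, drawn by the adversary, and let $R=\frac12+2d$. Take $T$ to be $(M+Z-Z')/R$, clipped to $[-1,1]$ and averaged over $Z'$.

The function $\psi$ is odd because $Z-Z'$ is symmetric. The clipped quantity is always nondecreasing in $M$, and no clipping occurs when $|Z|,|Z'|\le d$. Hence $\rho=q^2/(\frac12+2d)$ works. The calibration of [1], $q=0.95$ and $d=0.1$, gives $\rho>1.28$.

### 4.2 Results

**Theorem 5 (Lever attack).** Let the tally be $\rho$-responsive, let $w_1\le\frac12$, and let $\kappa\ge0$. Fix $1\le k\le n$ and $\theta>0$, and put
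$$\delta=k\,\tau(\theta)+2\exp\!\big(-w_1^2/(32\sigma_k^2)\big),$$
where the exponential is 0 if $k=n$. If $\delta\le\rho w_1/16$, then
$$B_{\mathsf{tally}}(1-\delta)\le\theta\left(\frac{16}{\rho w_1}+2k+\frac{32n^2\delta}{\rho}\right).$$

The proof is in Appendix A.1.

**Intuition.** Voters $2,\dots,k$ are bought outright. The total of everyone except voter 1 is then predictable to within $w_1/8$. If that total leans to one side, voter 1 is paid to join that side. If it is nearly balanced, either ballot of voter 1 produces a margin larger than any remaining voter's weight. In both cases the remaining voters are almost never pivotal, so tiny payments that increase with the reported tally buy them.

**Corollary 6.** Assume Gaussian utilities, $0\le\kappa\le n^{-3}$ and $w_1\le\frac12$. Every $\rho$-responsive tally with $\rho\ge64/n$ satisfies
$$B_{\mathsf{tally}}(1-4n^{-2})=O\!\left(\frac{\sqrt{\log n}}{\rho w_1}+\frac{\log^{3/2}n}{w_1^2}\right).$$
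In $\mathcal E_n$ the bound improves to $O(\sqrt{\log n}/\rho)$.

*Proof.* Take $\theta=1+\sqrt{6\ln n}$, so that $\tau(\theta)\le2n^{-3}$. Take $k=\min\{n,\lceil16w_1^{-2}\ln n\rceil\}$. By (1), $\delta\le4n^{-2}$, and this is at most $\rho w_1/16$ because $w_1\ge1/n$. In $\mathcal E_n$ we have $\sigma_1^2=O(1/n)$, so $k=1$ suffices for large $n$. ∎

It is argued in [1, §6.2] that the best condition functions are those that maximize the bribe margin. That exchange argument preserves a given equilibrium but does not control the others. Our offer to the whale has a *negative* margin at some profiles, and this is how it eliminates the equilibria in which the adversary loses. Because the attack succeeds in all equilibria, it succeeds under any rule for selecting among them.

> **Key Finding.** In $\mathcal E_n$ with $0<\kappa\le n^{-3}$, publishing a tally with any fixed additive noise reduces B-privacy from $\Omega(n)$ to $O(\sqrt{\log n})$.

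## 5 Flattened Tally Algorithms

For a finite union of bounded intervals $A\subset\mathbb R$, define
$$\pi_A(z)=z-\operatorname{length}\big(A\cap(-\infty,z]\big).$$
This map is nondecreasing and is constant on each interval in $A$. It satisfies $0\le z-\pi_A(z)\le\operatorname{length}(A)$.

**Definition 7 (Flattened tally).** Fix $0\le k\le n$ and $D>0$. Call voters $1,\dots,k$ *heavy* and the others *light*. Let
$$h=\sum_{i\le k}w_ic_i,\qquad \ell=\sum_{i>k}w_ic_i,\qquad a=\tfrac12-\sum_{i\le k}w_i,$$
$$A=[a-D,a+D]\cup[\tfrac12-D,\tfrac12+D],\qquad A'=[\tfrac12-4D,\tfrac12].$$
The algorithm $\mathsf{flat}(k,D)$ publishes the true winner and
$$\hat S=4D+\pi_{A'}\big(h+\pi_A(\ell)\big).$$

Each of the two maps subtracts between 0 and $4D$, so the algorithm is $4D$-accurate.

**Intuition.** The light total must exceed $a$ for yes to win, even with every heavy voter in favor. Near $a$, a light ballot does not change $\hat S$, so it affects payments only by changing the winner. Flattening on $A'$ makes all such pivotal events produce the same pair of outputs. This stops the adversary from using the heavy ballots to vary a light voter's incentive. The interval around $\frac12$ in $A$ serves the same purpose against an adversary who wants no.

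### 5.1 B-privacy guarantee

The width $D$ must make it much less likely that the light total leaves its interval than that all heavy voters tremble to yes.

**Definition 8 (Adequate parameters).** Let $\kappa>0$, $\beta\ge1$ and $0<\gamma<1$. Put
$$L_k=k\ln(1/\kappa)+\ln(6000\,\beta n^6/\gamma^2).$$
The pair $(k,D)$ is *$(\beta,\gamma)$-adequate* if some integer $m>k$ satisfies
$$D\ge2\sum_{k<i\le m}w_i+\sigma_m\sqrt{2L_k}.$$

**Theorem 9 (B-privacy of the flattened tally).** Let $\kappa>0$ and let $(k,D)$ be $(\beta,\gamma)$-adequate. For all utility distributions with densities at most 1, all $p\in(0,1]$ and all $\theta>0$,
$$B_{\mathsf{flat}(k,D)}(p)\ \ge\ \min\Big\{\beta,\ \ B_{\mathsf{winner}}\big(p-\gamma-k\tau(\theta)\big)-k\theta\Big\}.$$

The proof is in Appendix A.3. It converts any offer of budget at most $\beta$ that forces the outcome into a winner-only offer, at the extra cost of buying the $k$ heavy voters.

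The main difficulty is that even in a close race, some light voters may have extremely small pivotality. The slight chance of leaving the flat interval then lets the adversary steer them in either direction, possibly as further levers. The next theorem shows that profiles of this kind realize very few winning probabilities.

**Theorem 10 (Sard-type theorem for weighted majority).** Consider $N\ge1$ voters with arbitrary positive weights and an arbitrary threshold. Let $G$ be the probability that the yes weight exceeds the threshold, and let $\Delta_i$ be the pivotalities. For every $r\in[0,1]^N$ and $\xi>0$, the set
$$\big\{G(x):\ x\in[0,1]^N,\ \ \Delta_i(x)\,|x_i-r_i|\le\xi\ \text{ for all }i\big\}$$
can be covered by $2N^2$ intervals, each of length $6N\sqrt\xi$.

The proof is in Appendix A.2. A level of $G$ outside this set acts as a barrier, and a fixed-point argument finds an equilibrium below it.

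### 5.2 Calibrating the flattening

**Lemma 11 (Adequate parameters exist).** Let $\kappa>0$, $0<\varepsilon<1$ and $L=\ln\big(6000\beta n^6/(\gamma^2\kappa)\big)$. For every weight vector there is a $k\le(34L/\varepsilon^2)^{16/\varepsilon}$ such that $(k,\varepsilon/4)$ is $(\beta,\gamma)$-adequate.

*Proof.* Let $Q=\lceil32L/\varepsilon^2\rceil$, $k_0=0$ and $k_{j+1}=Q(k_j+1)$. The blocks of voters $(k_j,k_{j+1}]$ are disjoint. So one of the first $\lceil16/\varepsilon\rceil$ blocks, say block $j$, has weight at most $\varepsilon/16$.

Take $k=\min\{k_j,n\}$ and $m=k_{j+1}$. Since $L_k\le(k_j+1)L$, inequality (1) gives
$$\sigma_m\sqrt{2L_k}\le\sqrt{L/(2Q)}\le\varepsilon/8.$$
Thus $D=\varepsilon/4$ is adequate. Finally, $k_j+1\le(Q+1)^j$, with $Q+1\le34L/\varepsilon^2$ and $j<16/\varepsilon$. ∎

**Corollary 12 (Near-optimal transparency).** Fix $0<\varepsilon<1$ and $C\ge3$. For every $n\ge4$ and every weight vector, there is an $\varepsilon$-accurate flattened tally with the following property. For all Gaussian utilities, all $\kappa\in[n^{-C},n^{-3}]$ and all $p\in(0,1]$,
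$$B_{\mathsf{winner}}(p-1/n)-O_{\varepsilon,C}\big((\log n)^{16/\varepsilon+1/2}\big)\ \le\ B_{\mathsf{flat}}(p)\ \le\ B_{\mathsf{winner}}(p).$$

*Proof.* Apply Lemma 11 with $\beta=n^2$, $\gamma=1/(2n)$ and tremble rate $n^{-C}$. The resulting parameters remain adequate for larger rates.

Take $\theta=1+\sqrt{6\ln n}$. Then $n\tau(\theta)\le1/(2n)$, so $\gamma+k\tau(\theta)\le1/n$. Offering every voter $\theta$ shows that $B_{\mathsf{winner}}(p-1/n)\le n\theta\le\beta$. Theorem 9 now gives the lower bound, and Proposition 3 gives the upper bound. ∎

Particular weights allow much better parameters. In $\mathcal E_n$, for the same range of $\kappa$, take $k=1$ and $m=2$. The error is then $O(\sqrt{\log n/n})$, and for fixed $p$ the B-privacy is at least $n/2-O(\sqrt{\log n})$.

**The figures in Example 1.** Take $n=10^6$, $\kappa=10^{-14}$, $k=1$ and $\theta=9$. The first row is (3). In Theorem 5 we have $\delta<1.1\cdot10^{-14}$, so the budget is below $9(62.5+2+0.3)<600$. In Theorem 9, the choices $\beta=10^6$ and $\gamma=0.01$ give $L_1<147$. Since $\sigma_2<0.0008$, the width $D=0.014$ is adequate, and (3) gives the last row.

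**Publishing more.** The proof of Theorem 9 uses the form of the output only when $\ell\in[a-D,a+D]$. The theorem therefore still holds if the exact tally is published whenever $\ell\notin A$.

## 6 Limits of Monotone Tallies

Call an accurate tally *monotone* if $\hat S\in[0,1]$ and $\mathbb E[\hat S\mid\mathbf c]$ is nondecreasing in each ballot. Rounded tallies and flattened tallies, clipped to $[0,1]$, are examples. For this class, the defense needs both of our conventions.

**Theorem 13.** Let $\varepsilon_0=10^{-5}$ and let $n$ be sufficiently large. In $\mathcal E_n$, every monotone $\varepsilon_0$-accurate tally has the following properties.

(a) If $0<\kappa\le10^{-3}$, some offer of budget at most 1 has an equilibrium in which yes wins with probability at least $0.99$.

(b) If $0<\kappa\le e^{-n}$, then $B_{\mathsf{tally}}(0.99)\le26+25\sqrt n$.

The proof is in Appendix A.4. In both settings, winner-only disclosure has a unique equilibrium and costs at least $(n-1)/2$ by (3).

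## 7 Conclusion

With Gaussian utilities, polynomially rare trembles and an adversary who must win in every equilibrium, a fixed level of accuracy costs only a polylogarithmic amount of B-privacy, whatever the weights. Additive noise can instead cost all but a polylogarithmic amount. A bound on each ballot's influence on the output is not enough, because the adversary can manipulate pivotality as well. Where a few whales make even winner-only disclosure cheap to attack, as in many proposals studied in [1], Proposition 3 confirms that no tally helps.

Three questions remain open:

- **Dependence on accuracy:** Is the exponent $O(1/\varepsilon)$ in Corollary 12 necessary?
- **Dynamics:** When do voters who start from sincere voting reach the equilibrium that Theorem 9 provides?
- **Richer games:** Does flattening extend to private offers, or to proposals with several options?

## References

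[1] S. Breckenridge, D. Vilardell, A. Fábrega, A. Zhao, P. McCorry, R. Solari, A. Juels. B-Privacy: Defining and enforcing privacy in weighted voting. arXiv:2509.17871, 2025.

[2] V. Buterin. The P + epsilon attack. Ethereum Foundation Blog, 2015.

[3] E. Dal Bó. Bribing voters. *American Journal of Political Science* 51, 2007.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[5] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8, 1941.

[6] S. Kuriwaki, J. B. Lewis, M. Morse. Privacy violations in election results. *Science Advances*, 2025. arXiv:2308.04100.

[7] R. Küsters, J. Liedtke, J. Müller, D. Rausch, A. Vogt. Ordinos: A verifiable tally-hiding e-voting system. *IEEE EuroS&P*, 2020.

[8] C. Louis-Sidois, L. Musolff. Buying voters with uncertain instrumental preferences. *Theoretical Economics* 19, 2024.

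[9] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

[10] K. Nazirkhanova et al. Kite: How to delegate voting power privately. 2025.

[11] I. Segal. Coordination and discrimination in contracting with externalities: divide and conquer? *Journal of Economic Theory* 113, 2003.

[12] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 1975.

[13] A. Smith, B. Bueno de Mesquita, T. LaGatta. Group incentives and rational voting. arXiv:1106.3102.

[14] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264, 1983.

## A Additional Lemmas and Proofs

We use two classical results.

- **Hoeffding [4].** Let $X$ be a sum of independent variables whose ranges have lengths $v_i$. For $t>0$, each of $\Pr[X-\mathbb EX\ge t]$ and $\Pr[X-\mathbb EX\le-t]$ is at most $\exp(-2t^2/\sum v_i^2)$.
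- **Kakutani [5].** A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

### A.1 The lever attack

Let $Y=\sum_{i\ge2}w_ic_i-(1-w_1)/2$. Then $M=Y+w_1/2$ if voter 1 votes yes, and $M=Y-w_1/2$ otherwise.

**Lemma 14 (Lever).** Fix a profile and a number $\mu$ with $\Pr[|Y-\mu|>w_1/8]\le\delta_1$. Suppose that voter 1 votes yes with probability at least $1-\delta_2$ if $\mu\ge w_1/4$, and no with probability at least $1-\delta_2$ if $\mu\le-w_1/4$. Then $\Delta_i\le\delta_1+\delta_2$ for every $i$ with $w_i\le w_1/8$.

*Proof.* If such a voter is pivotal, then $|M|\le w_i\le w_1/8$. Suppose $|Y-\mu|\le w_1/8$. If $|\mu|<w_1/4$, then $|M|\ge w_1/2-|Y|>w_1/8$. If $|\mu|\ge w_1/4$ and voter 1 votes as stated, then $|M|\ge5w_1/8$. The excluded events have total probability at most $\delta_1+\delta_2$. ∎

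*Proof of Theorem 5.* Write $\tau=\tau(\theta)$. Since $\rho\le2$ and $w_1\le\frac12$, we have $\tau\le\delta\le\frac1{16}$. The definition of $\delta$ then forces $\sigma_k\le w_1/8$, so $w_i\le w_1/8$ for all $i>k$.

The adversary makes the following offer, whose budget is within the stated bound.

| Voter | Amount $b_i$ | Payment probability $f_i$ |
|---|---|---|
| $i=1$ | $16\theta/(\rho w_1)$ | $\frac12(1+T)$ if yes wins, $\frac12(1-T)$ otherwise |
| $2\le i\le k$ | $2\theta$ | $\frac12\mathbb I[\text{yes wins}]+\frac14(1+T)$ |
| $i>k$ | $32n\theta\delta/\rho$ | $\frac12(1+T)$ |

Let $x$ be any equilibrium.

**Step 1: $Y$ is concentrated.** For $2\le i\le k$, we have $\alpha_i\ge\Delta_i/2+\rho w_i/4$. By (2), $x_i\ge1-\tau$. Put
$$\mu=\sum_{2\le i\le k}w_i+\sum_{i>k}w_ix_i-\frac{1-w_1}2.$$
A union bound and Hoeffding's inequality give $\Pr[|Y-\mu|>w_1/8]\le\delta-\tau$.

**Step 2: voter 1 follows the sign of $\mu$.** Given the ballots, she is paid with probability $\frac12(1+\psi(|M|))$. Hence
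$$\alpha_1=\tfrac12\,\mathbb E\big[\psi(|Y+w_1/2|)-\psi(|Y-w_1/2|)\big].$$
The bracket is always at least $-1$. When $Y\ge w_1/8$, it is at least $\rho\min\{2Y,w_1\}\ge\rho w_1/4$. So if $\mu\ge w_1/4$,
$$\alpha_1\ge\tfrac12\big((1-\delta)\rho w_1/4-\delta\big)\ge\rho w_1/16.$$
Then $b_1\alpha_1\ge\theta$, and (2) gives $x_1\ge1-\tau$. The bracket is odd in $Y$, so $\mu\le-w_1/4$ likewise gives $x_1\le\tau$.

**Step 3: the remaining voters comply.** By Lemma 14, $\Delta_i\le\delta$ for every $i>k$. If also $w_i\ge1/(16n)$, then
$$b_i\alpha_i\ge b_i\rho w_i/2\ge\theta\delta>0,$$
and (2) gives $x_i\ge1-\tau$.

**Step 4: yes wins.** Voters of weight below $1/(16n)$ have total weight at most $\frac1{16}$. Therefore
$$\mu\ge\frac{1-w_1}2-\tau-\frac1{16}\ge\frac18\ge\frac{w_1}4.$$
By Steps 1 and 2, with probability at least $1-\delta$ we have both $Y\ge w_1/8$ and $c_1=1$. In that event yes wins. ∎

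### A.2 The Sard-type theorem

*Proof of Theorem 10.* Let the weights be $v_1\ge\dots\ge v_N$ and the threshold be $a$. Let $x$ satisfy $\Delta_i(x)|x_i-r_i|\le\xi$ for all $i$. We show that $G(x)$ is within $3N\sqrt\xi$ of $G(r)$ or of one of the numbers
$$g_{j,u}=\Pr_r\Big[\sum_{i<j}v_ic_i+uv_j>a\Big],\qquad 1\le j\le N,\quad u\in\{0,\dots,N-1\}.$$
These are at most $N^2+1\le2N^2$ numbers, none of which depends on $x$. This will prove the theorem.

If $|x_i-r_i|\le\sqrt\xi$ for all $i$, then coupling the ballots gives $|G(x)-G(r)|\le N\sqrt\xi$. Otherwise, let $j$ be the first index with $|x_j-r_j|>\sqrt\xi$. Then $\Delta_j=\Delta_j(x)\le\sqrt\xi$.

Under $x$, define
$$H(z)=\Pr\Big[\sum_{i<j}v_ic_i+z>a\Big],\qquad X=\sum_{i>j}v_ic_i.$$
The function $H$ is nondecreasing, and
$$\Delta_j=\mathbb E[H(X+v_j)-H(X)],\qquad G(x)=\mathbb EH(X)+x_j\Delta_j.\tag{4}$$

We first show that $H(X)$ is concentrated. For $i>j$, let $X_{-i}=X-v_ic_i$. Restrict the first expectation in (4) to the event $c_i=0$, and use $v_i\le v_j$. This gives
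$$\Delta_j\ge(1-x_i)\,\mathbb E[H(X_{-i}+v_i)-H(X_{-i})].$$
So when ballot $i$ is resampled, the expected absolute change in $H(X)$ is
$$2x_i(1-x_i)\,\mathbb E[H(X_{-i}+v_i)-H(X_{-i})]\le2\Delta_j.$$
Resample the ballots $i>j$ one at a time. Each intermediate ballot vector has the original distribution, and the process ends with an independent copy $X'$ of $X$. By Jensen's inequality and the triangle inequality,
$$\mathbb E|H(X)-\mathbb EH(X)|\le\mathbb E|H(X)-H(X')|\le2(N-1)\Delta_j.$$

Adding the first identity in (4), we find a possible value $z$ of $X$ with
$$|H(z)-\mathbb EH(X)|+\big(H(z+v_j)-H(z)\big)\le(2N-1)\Delta_j.$$
Since $0\le z\le(N-1)v_j$, the integer $u=\lceil z/v_j\rceil$ lies in $\{0,\dots,N-1\}$. Also $z\le uv_j\le z+v_j$. Monotonicity of $H$ and the second identity in (4) give
$$|G(x)-H(uv_j)|\le2N\Delta_j\le2N\sqrt\xi.$$
Finally, $|x_i-r_i|\le\sqrt\xi$ for all $i<j$, so $|H(uv_j)-g_{j,u}|\le N\sqrt\xi$. ∎

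### A.3 B-privacy of the flattened tally

The first lemma is a standard consequence of Kakutani's theorem.

**Lemma 15 (Barrier).** Fix an offer, a continuous function $\Gamma:K\to\mathbb R$, a point $r\in K$ and a level $g>\Gamma(r)$. At least one of the following holds.

(i) Some equilibrium $x$ has $\Gamma(x)<g$.

(ii) Some $x$ with $\Gamma(x)=g$ lies on the segment between $r$ and a point $y\in\mathrm{BR}(x)$.

*Proof.* Define $\Psi(x)$ to be $\mathrm{BR}(x)$ if $\Gamma(x)<g$, to be $\{r\}$ if $\Gamma(x)>g$, and to be the convex hull of $\mathrm{BR}(x)\cup\{r\}$ if $\Gamma(x)=g$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $x$. If $\Gamma(x)>g$, then $x=r$, contradicting $\Gamma(r)<g$. The other two cases give (i) and (ii). ∎

**Lemma 16 (Flatness).** Under $\mathsf{flat}(k,D)$, fix all ballots except that of a light voter $i$. Let $\ell_0$ be the light total without her. Suppose $\ell_0$ and $\ell_0+w_i$ both lie in $[a-D,a+D]$. Then $\hat S$ does not depend on $c_i$. If $i$ is pivotal, then $\hat S=\frac12$.

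*Proof.* The first claim holds because $\pi_A$ is constant on $[a-D,a+D]$. If $i$ is pivotal, then $\ell^*=\frac12-h$ lies in $[\ell_0,\ell_0+w_i]$. Hence
$$h+\pi_A(\ell_0)=\tfrac12-\big(\ell^*-\pi_A(\ell^*)\big)\in A'.$$
On $A'$, the map $\pi_{A'}$ equals $\frac12-4D$. ∎

*Proof of Theorem 9.* Take any offer with $|\mathbf b|\le\beta$ for which every equilibrium has $G\ge p$. It suffices to construct a winner-only offer with budget at most $|\mathbf b|+k\theta$ and success probability at least $p-\gamma-k\tau(\theta)$.

For each light voter $i$, put
$$s_i=f_i(\mathsf{yes},\tfrac12)-f_i(\mathsf{no},\tfrac12)\in[-1,1],\qquad r_i=P_i(s_ib_i).$$
For heavy voters put $r_i=\frac12$.

Let $G^+(x)=\Pr_x[\ell>a]$. This is the winning probability when all heavy voters vote yes, so $G\le G^+$. Let $\Delta_i^+$ be the pivotality of light voter $i$ in that residual vote. At every $x\in K$, all heavy voters vote yes with probability at least $\kappa^k$. Thus
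$$\Delta_i(x)\ge\kappa^k\Delta_i^+(x).\tag{5}$$

**Step 1: best responses when the residual vote is in doubt.** Suppose $x\in K$ and $\gamma/3<G^+(x)<1-\gamma/3$. Let $m$ be as in Definition 8, and set
$$V=\sum_{k<i\le m}w_i,\qquad \eta=2e^{-L_k}=\frac{\kappa^k\gamma^2}{3000\,\beta n^6}.$$
The voters in $(k,m]$ contribute between 0 and $V$ to $\ell$. Apply Hoeffding's inequality to the voters beyond $m$. With probability at least $1-\eta$, the total $\ell$ lies in a fixed interval $J$ of length
$$V+\sigma_m\sqrt{2L_k}\le D-V.$$

Both $\ell>a$ and $\ell\le a$ have probability greater than $\eta$, so $a\in J$. Every light weight is at most $w_{k+1}\le V$. Hence, for each light voter $i$, the hypothesis of Lemma 16 holds with probability at least $1-\eta$.

When it holds, switching her ballot to yes changes her payment probability by exactly $s_i\,\mathbb I[i\text{ is pivotal}]$. When it fails, the change differs from this by at most 2. Therefore
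$$|\alpha_i(x)-s_i\Delta_i(x)|\le2\eta.$$
Since $P_i$ is 1-Lipschitz and $b_i\le\beta$, every $y\in\mathrm{BR}(x)$ satisfies $\Delta_i(x)|y_i-r_i|\le2\beta\eta$. This holds trivially if $\Delta_i(x)=0$. Combining it with (5) gives
$$\Delta_i^+(x)\,|y_i-r_i|\le\xi:=\frac{\gamma^2}{1500\,n^6}\qquad\text{for every light }i.\tag{6}$$

**Step 2: $G^+(r)\ge p-\gamma$.** If $k=n$, then $G^+\equiv1$ and there is nothing to prove. Otherwise, suppose for contradiction that $G^+(r)<p-\gamma$.

Apply Theorem 10 to the light voters with threshold $a$, using the light coordinates of $r$ and the value $\xi$ from (6). The covering intervals have total length at most $12n^3\sqrt\xi<\gamma/3$. Choose
$$g\in(p-2\gamma/3,\ p-\gamma/3)$$
outside all of them. Then $G^+(r)<g$. Since $\gamma<p\le1$, we also have $\gamma/3<g<1-\gamma/3$.

Apply Lemma 15 with $\Gamma=G^+$. In case (i), there is an equilibrium with $G(x)\le G^+(x)<g<p$. This contradicts the choice of offer.

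In case (ii), Step 1 applies at $x$. Because $x$ lies between $r$ and $y$, we have $|x_i-r_i|\le|y_i-r_i|$. By (6), $\Delta_i^+(x)|x_i-r_i|\le\xi$ for all light $i$. So $g=G^+(x)$ lies in a covering interval, which contradicts the choice of $g$.

**Step 3: the winner-only offer.** If yes wins, pay $\theta$ to each heavy voter and $b_i$ to each light voter $i$. For light voters, $P_i(b_i)\ge r_i$. For heavy voters, $P_i(\theta)\ge1-\tau(\theta)$. By Proposition 3, this offer succeeds with probability at least
$$G^+(r)-k\tau(\theta)\ge p-\gamma-k\tau(\theta).$$
Its budget is at most $|\mathbf b|+k\theta$. ∎

### A.4 Limits of monotone tallies

Work in $\mathcal E_n$ with $n$ large, $0<\kappa\le10^{-3}$, and a monotone $\varepsilon_0$-accurate tally. Let $w=0.8/(n-1)$ be the weight of a small voter. Offer each small voter $b_i=1/n$ with $f_i=\hat S$. Write $\bar x=\sum_{i\ge2}wx_i$. By Hoeffding's inequality, $\bar x>0.7$ implies $G(x)\ge0.99$.

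**Lemma 17.** Let $x\in K$ and $y\in\mathrm{BR}(x)$. Suppose that $y_i\le x_i$ and $\Delta_i(x)\le e^{-n/1000}$ for all $i\ge2$. Then $\bar x>0.7$.

*Proof.* For each small voter, monotonicity gives $\alpha_i\ge0$, and $\kappa>0$ gives $\Delta_i>0$. Hence $x_i\ge y_i\ge P_i(0)>0.15$.

Let $t=\lceil4\varepsilon_0n\rceil$. Suppose that some set $I$ of $t$ small voters all have $x_i<0.99$. Switching $I$ from all no to all yes raises the expected value of $\hat S$ by at least $tw-2\varepsilon_0\ge\varepsilon_0$.

Switch these voters one at a time, averaging over the ballots outside $I$. At some step, say that of voter $i$, the expectation rises by at least $\varepsilon_0/t$. The ballots of $I\setminus\{i\}$ at that step have probability at least $100^{-t}$ under $x$. All other assignments contribute nonnegatively to $\alpha_i$, so
$$\alpha_i\ge100^{-t}\varepsilon_0/t.$$

Since $4\varepsilon_0\ln100<1/1000$, the ratio $b_i\alpha_i/\Delta_i$ is at least exponential in $n$. For large $n$ this gives $y_i>0.99>x_i$, a contradiction. So fewer than $t$ small voters have $x_i<0.99$, and $\bar x\ge0.99(0.8-tw)>0.7$. ∎

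*Proof of Theorem 13.* (a) Offer voter 1 nothing. Apply Lemma 15 with $\Gamma(x)=-\bar x$, $g=-0.7$ and $r=(1-\kappa,\dots,1-\kappa)$.

In case (ii), we have $\bar x=0.7$ and $y\le x$. A small voter can be pivotal only if the small voters' yes weight is at most $\frac12+w$. Hoeffding's inequality therefore gives $\Delta_i\le e^{-n/1000}$, and Lemma 17 yields a contradiction. So case (i) holds, and some equilibrium has $\bar x>0.7$.

(b) Let $\theta=1+\sqrt n$. Offer voter 1 the amount $25\theta$, paid with probability $\hat S$ if yes wins and $1-\hat S$ otherwise. Given the ballots, her payment probability is within $\varepsilon_0$ of $\frac12+|M|$.

Take any equilibrium $x$, and let $\mu=\mathbb EY$ with $Y$ as in Appendix A.1. Hoeffding's inequality gives
$$\Pr[|Y-\mu|>w_1/8]\le2e^{-(n-1)/512}.$$
When $Y\ge w_1/8$, her voting yes raises $|M|$ by at least $w_1/4=\frac1{20}$. So $\mu\ge w_1/4$ implies
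$$\alpha_1\ge\tfrac1{20}-2\varepsilon_0-o(1)\ge\tfrac1{25}.$$
Symmetrically, $\mu\le-w_1/4$ implies $\alpha_1\le-\frac1{25}$.

By (2), Lemma 14 applies with $\delta_2=\tau(\theta)\le e^{-n}+e^{-n/2}$. Hence $\Delta_i\le e^{-n/1000}$ for all small voters. Lemma 17 with $y=x$ gives $\bar x>0.7$, so $G(x)\ge0.99$. The budget is at most $25\theta+1=26+25\sqrt n$. ∎
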